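\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\happy}{\textsf{HaPPY-Mine}}
\newcommand{\eps}{\varepsilon}

\title{Auditing Mining Decentralization from\\ the Total Hashrate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The security of a proof-of-work blockchain depends on how its hashrate is divided among miners. This division is hidden, because a miner can use any number of keys. Kiffer and Rajaraman proposed pegging the block reward to the total hashrate in order to make the division more even. We show that pegged rewards can also be used to measure it.

We consider an unknown number of miners with unknown convex costs, whose marginal costs are bounded away from zero and who approximately best respond in each block. An audit knows the current equilibrium hashrate, runs finitely many pegged reward functions, and observes only the total hashrate under each. We give an explicit audit that estimates the Herfindahl index of the true miners within $\eps$ using $O(\eps^{-2})$ reward functions.

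Our main result determines how close to equilibrium miners must be for individual shares to be recovered. Suppose that the supply of hashrate is bounded when the reward per hash doubles. Then the largest share can be estimated within $\eps$ if the miners' total gain from deviating is at most $\exp(-\widetilde O(\eps^{-1/3}))$ per block, and all shares can be estimated if it is at most $\exp(-\widetilde O(\eps^{-1/2}))$. For shares above a fixed threshold, a bound polynomial in $\eps$ suffices. None of these bounds depends on the number of miners. The exponents $1/3$ and $1/2$ are optimal among all audits, including adaptive ones, that use bounded reward functions whose equilibria are given by first-order conditions.
\end{abstract}

\section{Introduction}

Security guarantees for proof-of-work cryptocurrencies assume that no party controls too much of the hashrate. There is good reason to doubt this assumption, since modest differences in cost already produce concentrated equilibria~\cite{AW}. Kiffer and Rajaraman~\cite{KR} responded with \happy, a family of reward functions in which the block reward falls as the total hashrate rises. They proved that its equilibria have at least as many participants as the equilibrium under a static reward.

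Their analysis takes the number of miners and their costs as known. A deployed protocol knows neither. It sees keys, and keys are free~\cite{Douceur}. A miner with 60\% of the hashrate can produce the same blocks as six hundred miners with 0.1\% each. Measurement studies therefore rely on attributing blocks to entities~\cite{Gencer}, which a careful miner can evade, and decentralization has been described as more a belief than a verifiable property~\cite{ZV}. A designer who adopts a new reward function cannot read off the chain whether it has worked.

There is one difference between a large miner and many small ones that keys do not hide. When a large miner adds hashrate, it lowers the return on all the hashrate it already runs, and it takes this loss into account. A reward pegged to the hashrate lets the protocol control the size of that loss. Can a protocol use this control to learn the true shares of its miners, and how accurately?

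\subsection{Main contributions}

We extend the linear cost model of~\cite{AW,KR} to arbitrary convex costs with marginal cost at least some $c>0$. This allows capacity limits and several generations of hardware. An \emph{audit} knows the total hashrate of the static equilibrium, runs other reward functions, and sees only the total hashrate under each. The \emph{slack} in a block is the sum, over miners, of what each could have gained by changing its own hashrate.

\begin{enumerate}
\item We introduce a two-parameter family of pegged reward functions, called \emph{probes}. Their equilibrium total hashrates determine the list of all miners' shares (Theorem~\ref{thm:exact}). An explicit estimator recovers the Herfindahl index, the sum of the squared shares, within $\eps$ from $O(\eps^{-2})$ probes. It tolerates slack $\Omega(c\eps^4)$ and never pays more than $1+\eps^2$ times the static reward (Theorem~\ref{thm:explicit}).

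\item Our main result concerns individual shares, and assumes that supply is bounded when the reward per hash doubles. The largest share can be estimated within $\eps$ at slack $\exp(-\widetilde O(\eps^{-1/3}))$, and all shares at slack $\exp(-\widetilde O(\eps^{-1/2}))$. Shares above a fixed threshold can be estimated at slack polynomial in $\eps$ (Theorem~\ref{thm:main}). Here $\widetilde O$ hides powers of $\log(1/\eps)$.

\item We prove that the exponents $1/3$ and $1/2$ are optimal for audits that use bounded \emph{regular} reward functions, meaning those whose equilibria can be found from first-order conditions (Theorem~\ref{thm:lower}). This class includes the static reward, \happy, and our probes.

\item Splitting across keys has no effect on an audit. Miners who fix their hashrates in advance and have a bounded stake in the outcome cannot make a sufficiently long audit fail in any pure equilibrium (Corollary~\ref{cor:stakes}).
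\end{enumerate}

\noindent\textbf{Outline of the paper.}
Section~\ref{sec:background} gives the model, and Section~\ref{sec:probes} defines probes. Section~\ref{sec:analysis} proves the upper and lower bounds, and Section~\ref{sec:attacks} considers attacks. Sections~\ref{sec:discussion} and~\ref{sec:related} discuss limitations and related work. The proofs of three lemmas on power sums, and the verification of regularity, are in the appendix.

\section{Background}\label{sec:background}

\noindent\textbf{The mining game.}
An \emph{industry} consists of $m\ge2$ miners. Miner $i$ has a convex, lower semicontinuous cost function $C_i:[0,\infty)\to[0,\infty]$ with $C_i(0)=0$ and $C_i(x)\ge cx$. The constant $c\in(0,1]$ is known, while $m$ and the $C_i$ are not. Infinite costs represent capacity limits.

We describe a reward function by the amount $P(H)\ge0$ that it pays per unit of hashrate when the total is $H=\sum_iq_i$. Miner $i$ has utility
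\[
U_i(q)=q_iP(H)-C_i(q_i),
\]
which is $0$ if $q_i=0$. The \emph{budget} of $P$ is $\sup_H HP(H)$. The static reward is $P(H)=1/H$, and \happy\ is $P(H)=\min(1,(Q/H)^\delta)/H$ with $Q>0$ and $\delta\ge0$. Equilibrium means pure Nash equilibrium unless we say otherwise. We write $x_+=\max(x,0)$.

We assume that the system is at an equilibrium of the static reward and that its total hashrate is known. We choose units so that this total is $1$. The miners' hashrates in this equilibrium are their \emph{shares} $s_1\ge s_2\ge\cdots$, which we pad with zeros. These are the quantities we want to estimate.

\smallskip
\noindent\textbf{Proportional allocation.}
Under any $P$, payments are unchanged if a given amount of hashrate is split among keys or merged under one key. The generalized proportional rules of Chen, Papadimitriou and Roughgarden~\cite{CPR} are the case where $HP(H)$ is at most $1$ and nondecreasing. Like \happy, our reward functions are not monotone, so a large miner may gain by running less hashrate.

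\smallskip
\noindent\textbf{Audits.}
The slack of a profile $q$ is
\[
\sum_i\Big(\sup_{x\ge0}U_i(x,q_{-i})-U_i(q)\Big).
\]
It is measured in static block rewards, and it is zero exactly at an equilibrium. An audit runs finitely many reward functions, each for an \emph{epoch} of $T$ blocks. It observes the total hashrate in each block and outputs an estimate. It \emph{tolerates slack $\zeta$} if the estimate has the promised accuracy whenever the average slack in every epoch is at most $\zeta$. We make no other assumption on behavior, so miners may spend their slack adversarially. The audits we construct are non-adaptive and use only the average total hashrate of each epoch, which we call its \emph{reading}.

\section{Probing Reward Functions}\label{sec:probes}

At an equilibrium, a miner responds to two numbers: the reward per hash $p=P(H)$, and the rate $\lambda=-P'(H)$ at which additional hashrate lowers it. For $p\in\mathbb R$ and $\lambda>0$, define
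\[
y_i(p,\lambda)=\arg\max_{x\ge0}\Big(px-\frac{\lambda x^2}{2}-C_i(x)\Big),
\qquad
M_k(p,\lambda)=\sum_iy_i(p,\lambda)^k .
\]
We call $S=M_1$ the \emph{supply}. Let $g_i$ be the right derivative of $C_i$, taken to be infinite at and beyond a capacity limit. The objective is strictly concave, so for $x\ge0$,
\begin{equation}\label{eq:line}
x<y_i(p,\lambda)\iff g_i(x)+\lambda x<p .
\end{equation}
Thus $y_i$ is the point where the line $p-\lambda x$ crosses the marginal cost curve of miner $i$.

\begin{proposition}\label{prop:supply}
(a) The function $y_i$ is nondecreasing and $(1/\lambda)$-Lipschitz in $p$, and $y_i\le p_+/\lambda$.
(b) As $\lambda$ increases, $y_i$ is nonincreasing and $\lambda y_i$ is nondecreasing.
(c) If $q$ is an equilibrium with total $H>0$, and $P'(H)$ exists and is negative, then $q_i=y_i(P(H),-P'(H))$.
\end{proposition}

\begin{proof}
By \eqref{eq:line}, $y_i$ is the length of $\{x\ge0:g_i(x)+\lambda x<p\}$, and $\lambda y_i$ is the length of $\{x\ge0:g_i(x/\lambda)+x<p\}$. Parts (a) and (b) follow because $g_i$ is positive and nondecreasing. For (c), the utility of miner $i$ has the same one-sided derivatives at $q_i$ as the concave objective defining $y_i$. Hence $q_i$ maximizes that objective. \qed
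\end{proof}

In particular, the shares are the numbers $y_i(1,1)$, and $S(1,1)=1$.

The \emph{probe} with parameters $a\ge0$ and $\lambda>0$ is the reward function
\[
P(H)=(a-\lambda H)_+ .
\]
Its budget is $a^2/(4\lambda)$. Let $\bar p=\bar p(a,\lambda)$ be the unique solution of
\[
\bar p+\lambda S(\bar p,\lambda)=a,
\]
and let $h(a,\lambda)=S(\bar p,\lambda)$. Then $\bar p=a-\lambda h$ is nonnegative, nondecreasing and $1$-Lipschitz in $a$. A probe with $a=0$ has $h=0$ and never needs to be run.

\begin{proposition}\label{prop:probe}
The probe $(a,\lambda)$ has the unique equilibrium $q_i^*=y_i(\bar p,\lambda)$, whose total is $h$. Any profile with total $H$ and slack $z$ satisfies
\[
|H-h|\le\sqrt{z/\lambda}+z/c .
\]
\end{proposition}

\begin{proof}
If the positive part in $P$ is removed, each utility is concave in the miner's own hashrate, and $q^*$ satisfies the first-order conditions. Restoring the positive part affects only deviations that earn no reward. These are no better than choosing $0$, so $q^*$ is an equilibrium.

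Now take any profile $q$, and put $p=a-\lambda H$. The optimality of $q_i^*$ gives
$C_i(q_i)-C_i(q_i^*)\ge(\bar p-\lambda q_i^*)(q_i-q_i^*)$. If $p\ge0$, then
\begin{align*}
U_i(q_i^*,q_{-i})-U_i(q)
&\ge q_i^*\big(p+\lambda(q_i-q_i^*)\big)-q_ip+(\bar p-\lambda q_i^*)(q_i-q_i^*)\\
&=(\bar p-p)(q_i-q_i^*).
\end{align*}
Summing over the miners gives
\begin{equation}\label{eq:regret}
\sum_i\big(U_i(q_i^*,q_{-i})-U_i(q)\big)\ge\lambda(H-h)^2 ,
\end{equation}
and the left side is at most $z$. If $p<0$, nothing is paid, and each miner gains at least $cq_i$ by stopping. In that case $0\le h<H\le z/c$.

Finally, $z=0$ forces $H=h$. If $h=0$ this determines the profile. Otherwise $\bar p>0$, and Proposition~\ref{prop:supply}(c) gives $q=q^*$. \qed
\end{proof}

All our finite audits use $\lambda\ge1$. By concavity of the square root, for $0<\eta\le1$,
\begin{equation}\label{eq:reading}
\text{average slack at most }c\eta^2/4
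\quad\Longrightarrow\quad
|\text{reading}-h(a,\lambda)|\le\eta .
\end{equation}

\section{Audit Analysis}\label{sec:analysis}

\subsection{Examples with simple costs}

\noindent\textbf{Example 1: static rewards.}
Suppose that $C_i(x)=c_ix$, and let $X(p)=\sum_i(1-c_i/p)_+$. Under a static reward of value $R$, the total hashrate is $R/c^*$, where $X(c^*)=1$~\cite{AW,KR}. Two miners with costs $0.01$ and $0.99$ have $c^*=1$, and the first has a 99\% share. A million miners with cost $1-10^{-6}$ also have $c^*=1$. No halving or change in the coin price separates the totals of these two industries.

\smallskip
\noindent\textbf{Example 2: \happy.}
With linear costs, the reward per hash $c^\dagger$ at an equilibrium above $Q$ satisfies $X(c^\dagger)=\delta+1$~\cite{KR}. Kiffer and Rajaraman use this equation to compute the equilibrium from the costs. It can also be read in the other direction. The protocol chooses $\delta$ and observes $c^\dagger$, so it learns values of $X$. The slope of $pX(p)$ is the number of miners with cost below $p$. This observation is our starting point.

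\smallskip
\noindent\textbf{Example 3: capacity limits.}
Counting by slopes fails for convex costs. Compare one miner of capacity $1$ and unit cost $c$ with $n$ miners of capacity $1/n$ and unit costs $c,c+1/n,\dots,c+(n-1)/n$. Both contribute exactly $\min(1,(p-c)_+)$ to $S(p,1)$. They can be told apart only by varying $\lambda$.

\subsection{Recovering the power sums}

The dependence of the supply on $\lambda$ contains every power sum of the miners' hashrates.

\begin{proposition}\label{prop:moment}
Fix $p>0$ and an integer $k\ge2$, and let
\[
J_k(\lambda)=(k-1)\int_0^p(p-u)^{k-2}S(u,\lambda)\,du .
\]
Then $J_k$ is $k-1$ times differentiable on $(0,\infty)$, and
\[
M_k(p,\lambda)=\frac{(-1)^{k-1}k}{(k-1)!}\,J_k^{(k-1)}(\lambda).
\]
\end{proposition}

\begin{proof}
By \eqref{eq:line}, $S(u,\lambda)=\sum_i\int_0^\infty\mathbf 1[g_i(x)+\lambda x<u]\,dx$. Integrating first in $u$ gives
\[
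J_k(\lambda)=\sum_i\int_0^\infty\big(p-g_i(x)-\lambda x\big)_+^{k-1}\,dx .
\]
Locally in $\lambda$, the integrands vanish outside a bounded range of $x$, and their $\lambda$-derivatives of order at most $k-2$ are uniformly Lipschitz. For each $\lambda$, the derivative of order $k-1$ exists for all but at most one $x$, since $g_i(x)+\lambda x=p$ has at most one solution. Dominated convergence therefore gives
\[
J_k^{(k-1)}(\lambda)=(k-1)!\sum_i\int_0^{y_i(p,\lambda)}(-x)^{k-1}\,dx ,
\]
which is the claim. \qed
\end{proof}

\begin{theorem}\label{thm:exact}
For every industry, the function $h$ determines the multiset of positive numbers among the $y_i(p,\lambda)$, for all $p,\lambda>0$. Hence it determines the shares. More generally, it determines the sorted hashrates in any equilibrium with known total $H>0$ of any reward function with $P'(H)<0$.
\end{theorem}

\begin{proof}
As $a$ ranges over $[0,\infty)$, so does $\bar p=a-\lambda h$, and $S(\bar p,\lambda)=h$. Thus $h$ determines $S$, and by Proposition~\ref{prop:moment} it determines every $M_k$. By Newton's identities, the $M_k$ determine the polynomial $\prod_i(1-y_iz)$ and hence its roots. The remaining claims follow from Proposition~\ref{prop:supply}(c). \qed
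\end{proof}

Replacing the integral by a sum and the derivative by a finite difference gives a finite audit.

\begin{theorem}\label{thm:explicit}
Let $k\ge2$ and $\gamma,\eta\in(0,1]$. There is an explicit audit with $O(k/\eta)$ probes of budget at most $1+\gamma^2/4$ that tolerates slack $c\eta^2/4$ and, for every industry, outputs $\widehat M_k$ with
\[
(1+\gamma)^{-k}\sum_is_i^k-E\ \le\ \widehat M_k\ \le\ \sum_is_i^k+E,
\qquad E=9k^2\eta\,(2e/\gamma)^{k-1}.
\]
In particular, for $\eps\in(0,1]$, the index $\sum_is_i^2$ can be estimated within $\eps$ by $O(\eps^{-2})$ probes of budget at most $1+\eps^2$, tolerating slack $\Omega(c\eps^4)$.
\end{theorem}

\begin{proof}
Take $p=1$ in Proposition~\ref{prop:moment}, and let $1\le\lambda\le1+\gamma$. For $0\le u\le1$, we have $\bar p(a,\lambda)<u$ exactly when $a<u+\lambda S(u,\lambda)$, and the last quantity is at most $1+\lambda$. Fubini's theorem gives
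\begin{align*}
\int_0^{1+\lambda}\big(1-\bar p(a,\lambda)\big)_+^{k-1}da
&=(k-1)\int_0^1(1-u)^{k-2}\big(u+\lambda S(u,\lambda)\big)\,du\\
&=\frac1k+\lambda J_k(\lambda).
\end{align*}
Let $b=\gamma/(k-1)$ and $\lambda_j=1+jb$ for $0\le j\le k-1$. For each $\lambda_j$, run the probes with $a$ on a grid of mesh at most $\eta$ in $[0,1+\lambda_j]$. Their budgets are at most $(1+\lambda_j)^2/(4\lambda_j)\le1+\gamma^2/4$.

By \eqref{eq:reading}, each reading gives $\bar p$ within $2\eta$ at its grid point, and so within $3\eta$ on the adjacent cell. Clip these values to $[0,1]$ and form the Riemann sum for the left side above. This yields $\widehat J_j$ with $|\widehat J_j-J_k(\lambda_j)|\le9k\eta$. Output
\[
\widehat M_k=\frac{k}{(k-1)!\,b^{k-1}}\sum_{j=0}^{k-1}(-1)^j\binom{k-1}{j}\widehat J_j .
\]
With exact values, the mean value theorem for finite differences and Proposition~\ref{prop:moment} show that this equals $M_k(1,\xi)$ for some $\xi\in[1,1+\gamma]$. By Proposition~\ref{prop:supply}(b), that number lies between $(1+\gamma)^{-k}M_k(1,1)$ and $M_k(1,1)$. The absolute values of the coefficients sum to at most $k(2e/\gamma)^{k-1}$, which gives the error $E$. For the last claim, take $k=2$, $\gamma=\eps/4$ and $\eta=\eps^2/1600$. \qed
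\end{proof}

\subsection{General analysis of individual shares}

To obtain $M_k$ within $\nu$, Theorem~\ref{thm:explicit} needs readings accurate to about $\nu^k$. We now show that a fixed power of $\nu$ suffices for all $k$ up to a constant multiple of $\log(1/\nu)$. This is what leads to the optimal exponents.

We call an industry \emph{$\Lambda$-bounded} if $S(1,1)=1$ and $S(2,1)\le\Lambda$. The first condition is our normalization. The second holds, for example, if the total capacity is at most $\Lambda$ times the current hashrate. We assume that such a $\Lambda\ge1$ is known.

The \emph{grid audit} with parameter $\eta$ runs the probes on a product grid of mesh at most $\eta$ in $[0,4\Lambda]\times[1,2]$. It chooses any $\Lambda$-bounded industry whose values $h(a,\lambda)$ are within $\eta$ of all the readings, and outputs the sorted numbers $y_i(1,1)$ of that industry. It uses $O(\Lambda/\eta^2)$ probes of budget at most $4\Lambda^2$. We must show that any two industries that fit the readings have nearly the same shares.

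\begin{lemma}[From readings to supply]\label{lem:grid}
If two $\Lambda$-bounded industries $A$ and $B$ fit the same readings within $\eta$, then for every $\lambda\in[1,2]$,
\[
\int_0^2|S^A(p,\lambda)-S^B(p,\lambda)|\,dp\le24\Lambda\eta .
\]
\end{lemma}

\begin{proof}
First let $\lambda$ be a grid value. The functions $\bar p^A$ and $\bar p^B$ differ by at most $4\eta$ at grid points. Both are nondecreasing and $1$-Lipschitz, so they differ by at most $5\eta$ on $[0,4\Lambda]$. For $0\le p\le2$ we have $p+\lambda S(p,\lambda)\le4\Lambda$. Hence $\lambda|S^A(p,\lambda)-S^B(p,\lambda)|$ is the length of the set of $a\in[0,4\Lambda]$ at which exactly one of $\bar p^A,\bar p^B$ is below $p$. Integrating over $p$ gives at most $20\Lambda\eta$.

By Proposition~\ref{prop:supply}(b), moving $\lambda$ by at most $\eta$ within $[1,2]$ changes each supply by at most $\Lambda\eta$. This adds at most $4\Lambda\eta$ to the integral. \qed
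\end{proof}

\begin{lemma}[From supply to power sums]\label{lem:key}
Let $A$ and $B$ be $\Lambda$-bounded, let $0<\omega<1$, and suppose that $\int_0^2|S^A(p,\lambda)-S^B(p,\lambda)|\,dp\le\omega$ for all $\lambda\in[1,2]$. Then for every integer $k$ with $2\le k\le\frac1{72}\ln(1/\omega)$,
\[
|M_k^A(1,1)-M_k^B(1,1)|\le5k\Lambda\,\omega^{1/8}.
\]
\end{lemma}

\begin{proof}
Put $\sigma=\frac12\ln(1/\omega)$, so that $\sigma\ge36k$. For $x\ge0$ and $0\le u\le2$, let
\[
D(x,u)=\#\{i\in A:y_i(u,1)>x\}-\#\{i\in B:y_i(u,1)>x\},
\]
and let $D=0$ elsewhere. Then $\iint|D|\le4\Lambda$, and $D$ vanishes unless $x\le u$. Fix a complex number $z$ with real part $\sigma$, and consider the entire function
\[
G(w)=\iint D(x,u)\,e^{-zu-wx}\,dx\,du .
\]
Since $x\le u$ on the support of $D$, we have $|G(w)|\le4\Lambda$ on the disc $|w|\le\sigma$.

\smallskip
\emph{Step 1: $G$ is small on one radius of the disc.}
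For $\mu\in[0,1]$, let $F(p)=\int D(x,p-\mu x)\,dx$. Then $\int|F|\le4\Lambda$, and $F(p)=0$ for $p<0$. By \eqref{eq:line}, $y_i(p-\mu x,1)>x$ holds exactly when $y_i(p,1+\mu)>x$. Therefore
\[
F(p)=S^A(p,1+\mu)-S^B(p,1+\mu)\qquad(0\le p\le2).
\]
Substituting $p=u+\mu x$ gives
\[
|G(\mu z)|=\Big|\int_0^\infty e^{-zp}F(p)\,dp\Big|\le\omega+4\Lambda e^{-2\sigma}\le5\Lambda\omega .
\]
As $|z|\ge\sigma$, this covers the whole radius in the direction of $z$.

\smallskip
\emph{Step 2: $G$ is small near the origin.}
Remove that radius from the disc. The map $\xi=\sqrt{w|z|/(\sigma z)}$ takes the remaining region to the upper half of the unit disc. The bounded harmonic function
\[
v(w)=\frac2\pi\arg\frac{1+\xi}{1-\xi}
\]
equals $0$ on the radius and $1$ on the circle, except at their common point. Since $\ln|G|$ is subharmonic and bounded above, the maximum principle gives $|G(w)|\le5\Lambda\omega^{1-v(w)}$. For $|w|\le\sigma/36$ we have $v(w)\le\frac4\pi\arctan\frac16<\frac14$. Hence
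\[
|G(w)|\le5\Lambda\omega^{3/4}\qquad(|w|\le\sigma/36).
\]

\emph{Step 3: extracting the power sum.}
Let $\Delta(u)=M_k^A(u,1)-M_k^B(u,1)$. On $[0,2]$ this equals $k\int x^{k-1}D(x,u)\,dx$. So the coefficient of $w^{k-1}$ in $G$ is $\frac{(-1)^{k-1}}{k!}\int_0^2\Delta(u)e^{-zu}du$. Cauchy's estimate and the bound $k!\le k^{k-1}$ give
\begin{equation}\label{eq:fourier}
\Big|\int_0^2\Delta(u)e^{-zu}\,du\Big|\le k!\Big(\frac{36}\sigma\Big)^{k-1}5\Lambda\omega^{3/4}\le5\Lambda\omega^{3/4}.
\end{equation}
This holds whatever the imaginary part of $z$. It is thus a uniform bound on the Fourier transform of $\Delta(u)e^{-\sigma u}\mathbf 1_{[0,2]}(u)$.

\smallskip
\emph{Step 4: evaluating at $u=1$.}
Let $\gamma=\omega^{1/8}$ and $\psi(t)=(1-|t|/\gamma)_+/\gamma$. The Fourier transform of $\psi$ is nonnegative and has integral $2\pi/\gamma$. Fourier inversion and \eqref{eq:fourier} give
\[
\Big|\int\Delta(u)\,e^{-\sigma u}\psi(u-1)\,du\Big|\le5\Lambda\omega^{3/4}/\gamma .
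\]
By Jensen's inequality, the weight $e^{-\sigma u}\psi(u-1)$ has total mass at least $e^{-\sigma}=\omega^{1/2}$. So a weighted average of $\Delta$ over $[1-\gamma,1+\gamma]$ has absolute value at most $5\Lambda\omega^{1/8}$.

On this interval, Proposition~\ref{prop:supply}(a) shows that each $M_k(u,1)$ is nondecreasing, with Lipschitz constant at most $k(1+\gamma)^{k-2}\Lambda$. This is at most $2k\Lambda$, because $\gamma\le e^{-9k}$. Hence $|\Delta(1)|\le(5+2k)\Lambda\omega^{1/8}\le5k\Lambda\omega^{1/8}$. \qed
\end{proof}

It remains to pass from power sums to shares. A \emph{share vector} is a nonincreasing, finitely supported sequence of nonnegative numbers with sum $1$. Two share vectors $s,s'$ are \emph{$(d,\nu)$-close} if $|\sum_is_i^k-\sum_i(s_i')^k|\le\nu$ for $1\le k\le d$. The next three lemmas are proved in Appendix~\ref{app:sums}. They rely on the facts that there can be only a few large miners, and that miners are counted in whole numbers.

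\begin{lemma}[Large shares]\label{lem:large}
Let $0<2\eps\le\tau\le1$, $d=\lceil(16/\tau)\log_2(3/\eps)\rceil$ and $\nu=(\tau/16)^d$. If $s,s'$ are $(d,\nu)$-close and $\max(s_j,s_j')\ge\tau$, then $|s_j-s_j'|<\eps$.
\end{lemma}

\begin{lemma}[The largest share]\label{lem:largest}
For $0<\eps\le1/16$, there are $d=O(\eps^{-1/3}\log(1/\eps))$ and $\nu=\eps^{O(d)}$ such that $(d,\nu)$-close share vectors satisfy $|s_1-s_1'|<\eps$.
\end{lemma}

\begin{lemma}[All shares]\label{lem:all}
For $0<\eps\le1/16$, there are $d=O(\eps^{-1/2}\log(1/\eps))$ and $\nu=\eps^{O(d)}$ such that $(d,\nu)$-close share vectors satisfy $|s_j-s_j'|<\eps$ for all $j$.
\end{lemma}

Together, these lemmas give the main theorem.

\begin{theorem}\label{thm:main}
Let $0<\eps\le1/16$. For $\Lambda$-bounded industries, each task below can be solved with additive error $\eps$ by a non-adaptive audit that uses at most $\Lambda^{O(1)}N$ probes of budget at most $4\Lambda^2$ and tolerates slack $c/(\Lambda^{O(1)}N)$:
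\begin{enumerate}
\item[(a)] estimating every share $s_j\ge\tau$, where $2\eps\le\tau\le1$, with
\[N=(1/\eps)^{O(\tau^{-1}\log(2/\tau))};\]
\item[(b)] estimating the largest share, with
\[N=\exp\big(O(\eps^{-1/3}\log^2(1/\eps))\big);\]
\item[(c)] estimating all shares, with
\[N=\exp\big(O(\eps^{-1/2}\log^2(1/\eps))\big).\]
\end{enumerate}
All implied constants are absolute.
\end{theorem}

\begin{proof}
Take $(d,\nu)$ from Lemma~\ref{lem:large},~\ref{lem:largest} or~\ref{lem:all}, respectively. Set
\[
\omega=\min\big\{e^{-72d},\,(\nu/(5d\Lambda))^8\big\},\qquad\eta=\omega/(24\Lambda),
\]
and run the grid audit. Suppose that the average slack in each epoch is at most $c\eta^2/4$. By \eqref{eq:reading} the true industry fits the readings, so the audit has an industry to choose. By Lemmas~\ref{lem:grid} and~\ref{lem:key}, its output is $(d,\nu)$-close to the true share vector, which gives the accuracy. The bounds on the number of probes and on the slack follow from $\ln(1/\eta)=O(d+\ln(1/\nu)+\ln\Lambda)$. \qed
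\end{proof}

\subsection{A matching lower bound}

Call $q$ a \emph{first-order profile} of $P$ if $q_i=y_i(P(H),\lambda)$ for all $i$, where $H=\sum_iq_i$ and $\lambda>0$ lies between the one-sided derivatives of $-P$ at $H$. For $H=0$ we require $P(0)$ to be finite and use the right derivative. We call $P$ \emph{regular} if, for every industry with finite costs, a first-order profile exists and every first-order profile is an equilibrium. The static reward, \happy\ and all probes with $a>0$ are regular (Appendix~\ref{app:regular}).

\begin{lemma}[Indistinguishable industries]\label{lem:pair}
Let $K\ge12$ be a multiple of $4$. There are two $3$-bounded industries $A$ and $B$, each with $K$ miners and $c=1/2$, such that:
\begin{enumerate}
\item[(a)] $s_1^A-s_1^B\ge K^{-3}$, and $|s_j^A-s_j^B|\ge K^{-2}$ for some $j$;
\item[(b)] under every regular reward function of budget at most $R$, some equilibrium of $A$ has the same total hashrate as some profile of $B$ with slack at most $RK2^{8-K}$.
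\end{enumerate}
\end{lemma}

\begin{proof}
For $0\le i<K$, let $x_i=\cos(2i\pi/K)$ in $A$ and $x_i=\cos((2i+1)\pi/K)$ in $B$. The sum of a trigonometric polynomial of degree less than $K$ over $K$ equally spaced angles does not depend on their offset. So $\sum_ix_i^k$ is the same in $A$ and $B$ for all $k<K$, and $\sum_ix_i=0$. Put $n=K/2$ and
\[
C_i(x)=\frac x2+\frac{\alpha_ix^2}2,\qquad
\alpha_i=\frac n{1+x_i/2}-1\in\Big[\frac n2,\,2n-1\Big].
\]
Then $y_i(p,\lambda)=(p-\frac12)_+/(\lambda+\alpha_i)$. In particular $y_i(1,1)=(1+x_i/2)/K$. These numbers sum to $1$, so they form an equilibrium of the static reward. Also $S(2,1)=3$.

The largest shares differ by $(1-\cos(\pi/K))/(2K)\ge K^{-3}$. Some $x_i$ in $A$ equals $0$, while every $x_i$ in $B$ satisfies $|x_i|\ge\sin(\pi/K)\ge2/K$. This proves (a).

For (b), fix $\lambda>0$. Put $\mu=\lambda-1$ and $\rho=\mu/(2(n+\mu))$, so that $|\rho|\le1/2$. Then
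\[
\frac1{\lambda+\alpha_i}=\frac1{n+\mu}+\frac n{2(n+\mu)^2}\sum_{k\ge1}(-\rho)^{k-1}x_i^k .
\]
The terms with $k<K$ have the same sum in both industries, so
\[
\Big|\sum_{i\in A}\frac1{\lambda+\alpha_i}-\sum_{i\in B}\frac1{\lambda+\alpha_i}\Big|\le\frac{nK2^{2-K}}{(n+\mu)^2}.
\]
For $\kappa\in[\frac12,\frac32]$ we have $\lambda+\kappa\alpha_i\le4(n+\mu)$. Hence $\sum_{i\in B}1/(\lambda+\kappa\alpha_i)$ decreases in $\kappa$ at rate at least $nK/(32(n+\mu)^2)$. It follows that some $\kappa$ with $|\kappa-1|\le2^{7-K}$ satisfies
\begin{equation}\label{eq:match}
\sum_{i\in B}\frac1{\lambda+\kappa\alpha_i}=\sum_{i\in A}\frac1{\lambda+\alpha_i}.
\end{equation}

Now let $P$ be regular, and take a first-order profile of $A$, with total $H$ and parameter $\lambda$. It is an equilibrium. Choose $\kappa$ as in \eqref{eq:match}, and let $B_\kappa$ be $B$ with each $\alpha_i$ multiplied by $\kappa$. The profile $q_i=(P(H)-\frac12)_+/(\lambda+\kappa\alpha_i)$ has total $H$. It is therefore a first-order profile, and so an equilibrium, of $B_\kappa$.

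It remains to bound the slack of $q$ in $B$. Fix a miner $i$, and write its utility in $B$ as $r(x)-w(x)$, where $w(x)=\alpha_ix^2/2$ and $r(x)\le R$. The equilibrium condition in $B_\kappa$ is
\[
r(q_i)-\kappa w(q_i)\ge r(x)-\kappa w(x)\qquad\text{for all }x .
\]
Taking $x=0$ shows that $r(q_i)\ge0$. A deviation with $r(x)<0$ is worse than $x=0$, so we may assume $r(x)\ge0$. The gain from the deviation is then at most $(r(x)-r(q_i))(1-1/\kappa)\le R2^{8-K}$. Summing over the $K$ miners proves (b). \qed
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\Lambda\ge3$ and $c\le1/2$, and let $\eps$ be sufficiently small. Consider an audit for $\Lambda$-bounded industries that uses regular reward functions of budget at most $R$, tolerates slack $\zeta$, and succeeds with probability greater than $1/2$. It may be adaptive and may use any number of blocks.
\begin{enumerate}
\item[(a)] If it estimates the largest share within $\eps$, then $\zeta\le R\exp(-\Omega(\eps^{-1/3}))$.
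\item[(b)] If it estimates all shares within $\eps$, then $\zeta\le R\exp(-\Omega(\eps^{-1/2}))$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $K$ be the largest multiple of $4$ with $K^{-3}>2\eps$ in case (a), or with $K^{-2}>2\eps$ in case (b). Let $A$ and $B$ play the profiles of Lemma~\ref{lem:pair}(b) in every block. The audit sees the same totals in both industries, so its output has the same distribution. By Lemma~\ref{lem:pair}(a), no output is correct for both. Hence $\zeta<RK2^{8-K}$. \qed
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:lower} together give the optimal exponents.

\begin{corollary}
Fix $\Lambda\ge3$, $c\le1/2$ and a budget $R\ge4\Lambda^2$. Among audits of $\Lambda$-bounded industries that use regular reward functions, the supremum of the tolerable slack is $\exp(-\eps^{-1/3+o(1)})$ for the largest share and $\exp(-\eps^{-1/2+o(1)})$ for all shares.
\end{corollary}

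\section{Impact of Attacks on Audits}\label{sec:attacks}

\noindent\textbf{Sybils and collusion.}
Neither the payments nor the readings depend on how hashrate is assigned to keys. All of our results therefore hold when miners can create keys freely. A standing cartel that maximizes its joint profit acts as one miner with cost $\min\{\sum_iC_i(x_i):\sum_ix_i=x\}$. This function again satisfies our assumptions, so the audit reports the cartel as one miner with its combined share.

\smallskip
\noindent\textbf{Miners with a stake in the outcome.}
A large miner may be willing to lose money in order to look small. Suppose that each miner fixes its hashrates for all blocks before the audit begins. Its payoff is the sum of its block utilities, plus a term in $[0,V_i]$ that depends arbitrarily on the readings. Let $V=\sum_iV_i$.

\begin{corollary}\label{cor:stakes}
Consider an audit from Theorem~\ref{thm:explicit} or~\ref{thm:main} with parameter $\eta$ and epochs of $T$ blocks.
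\begin{enumerate}
\item[(a)] If $T\ge4V/(c\eta^2)$, the audit is correct in every pure equilibrium of this game.
\item[(b)] Suppose that probes pay $a-\lambda H$ per hash even when this is negative, for example by charging a deposit. Then in every coarse correlated equilibrium, and so in every mixed equilibrium, the audit fails with probability at most $V/(T\eta^2)$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Miner $i$ could switch to a best response in every block and lose at most $V_i$ from the change in the readings. So the slack summed over all blocks is at most $V$, and its average in each epoch is at most $c\eta^2/4$.

(b) Without the positive part, \eqref{eq:regret} holds for every profile. Consider the deviation in which miner $i$ plays its $q_i^*$ in every block, and sum over $i$. This shows that the expected sum of $(H-h)^2$ over all blocks is at most $V$. An epoch whose reading is off by more than $\eta$ contributes at least $T\eta^2$ to this sum. Markov's inequality completes the proof. \qed
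\end{proof}

\section{Discussion}\label{sec:discussion}

For near-equilibrium miners with convex costs, we have shown that concentration can be measured from the total hashrate, without attributing any block to anyone. The Herfindahl index needs only polynomial precision. When supply is bounded, so do the shares of miners above a fixed size, which matter most for security. Resolving small shares needs exponential precision if the reward functions are regular.

\smallskip
\noindent\textbf{What is measured.}
A miner in our model is a party that decides how much hashrate to run. A pool whose members make that decision separately counts as many miners, even if its operator builds all their blocks. Likewise, an owner who commits to running independent competing divisions, as in the Sybil game in the appendix of~\cite{KR}, counts as several miners. Corollary~\ref{cor:stakes} does not cover a patient miner who accepts slack in order to change its rivals' later behavior.

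\smallskip
\noindent\textbf{Running an audit.}
As in~\cite{AW,KR}, we assume that costs are stable, that hashrate adjusts to the reward function, and that the reward is a function of the true hashrate. Error in the readings can be absorbed into $\eta$, but we do not model error in the payments. Probes with small $a$ reduce the hashrate sharply, so a deployment would have to protect the chain while they run. Our constants are not optimized. We also make no claim about the time needed to find a fitting industry in the grid audit.

\smallskip
\noindent\textbf{Open questions.}
We do not know whether the rates in Theorem~\ref{thm:main} hold without a bound on the supply, or whether reward functions that are not regular can avoid Theorem~\ref{thm:lower}. Economies of scale, which make costs nonconvex, are also outside our analysis.

\section{Related work}\label{sec:related}

Our model and the idea of pegging the reward come from Arnosti and Weinberg~\cite{AW} and Kiffer and Rajaraman~\cite{KR}, respectively. Both compute equilibria from known costs, and we study the inverse problem. Aronoff~\cite{Aronoff} adjusts rewards to steer the total hashrate toward a target. Proportional rewards are characterized in~\cite{CPR,LS}. The proportional-to-squares rule of~\cite{CPR} would lead each miner to show its size on a single key, but it also pays independent miners to merge their keys. Kwon et al.~\cite{Kwon} prove an impossibility result for achieving full decentralization without Sybil costs, which is a different goal from measuring it.

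Empirical studies such as~\cite{Gencer} compute concentration from attributed blocks. The recent paper~\cite{Metrics} asks what such metrics certify when attribution is uncertain. Zhang and Venkatakrishnan~\cite{ZV} pursue verifiability by redefining decentralization in terms of collaboration between users. We keep the usual definition in terms of shares. We know of no earlier finite procedure that recovers shares from the total hashrate with an accuracy guarantee, and of no earlier lower bound.

The mining game is a Cournot oligopoly in which the protocol chooses the demand curve. The idea that rotating demand reveals market power is due to Bresnahan~\cite{Bresnahan} and Lau~\cite{Lau}, who identify a single index of competitiveness from industry data. We recover the whole list of shares under unequal convex costs, and determine the precision this requires. Nonparametric tests of the Cournot model are developed in~\cite{CDFQ,CDD}, and~\cite{CDD} also gives identification results for demand and costs. Inequality~\eqref{eq:regret} is a form of the argument that regret minimization converges in linear Cournot games~\cite{EMN}.

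Our analytic tools have close precedents. By \eqref{eq:line}, the supply is a Radon transform of the function that counts the marginal cost curves below a point, so an audit is a problem of tomography with limited data~\cite{Natterer}. Recovering moments by differentiating in the slope appears in the work of Strichartz~\cite{Strichartz}, and Andersson and Boman~\cite{AB} prove stability estimates for the local Radon transform. Step~2 of Lemma~\ref{lem:key} is the classical two-constants theorem~\cite{Ransford}. Chebyshev approximation and moment matching are standard ways to prove upper and lower bounds for estimating distributions~\cite{KV,WY}.

\appendix
\section*{Appendix}

\section{Proofs of Lemmas~\ref{lem:large}--\ref{lem:all}}\label{app:sums}

For a polynomial $f$, let $\|f\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. If $f(0)=0$, $\deg f\le d$, and $s,s'$ are $(d,\nu)$-close, then
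\begin{equation}\label{eq:test}
\Big|\sum_if(s_i)-\sum_if(s_i')\Big|\le\nu\|f\| .
\end{equation}
We use three standard facts about the Chebyshev polynomial $T_n$. It satisfies $|T_n|\le1$ on $[-1,1]$, $T_n(1+x)\ge\frac12(1+\sqrt{2x})^n$ for $x\ge0$, and $\|T_n\|\le3^n$.

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:large}.}
Suppose that the claim fails. By symmetry we may assume $s_j\ge\tau$ and $s_j'\le s_j-\eps$. The interval $(s_j-\eps,s_j)$ lies above $\tau/2$, so it contains fewer than $2/\tau$ entries of $s$. It therefore contains a point $\theta$ at distance at least $\eps\tau/6\ge\eps^2/3$ from every $s_i$.

Let $\Phi(z)=\prod_i(1-s_iz)=\sum_ke_k(-z)^k$, and define $\widetilde\Phi$ and $\tilde e_k$ in the same way from $s'$. Consider the circle $|z|=1/\theta$, whose radius is at most $2/\tau$. On it, $|1-s_iz|\ge|1-s_i/\theta|$. The factors with $s_i\le\theta/2$ have product at least $e^{-2/\theta}\ge e^{-4/\tau}$. There are at most $4/\tau$ other factors, and each is at least $\eps^2/3$. Hence
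\[
|\Phi(z)|\ge(\eps/3)^{8/\tau}.
\]

Both $e_k$ and $\tilde e_k$ lie in $[0,1/k!]$. Newton's identities state that
\[
ke_k=\sum_{l=1}^k(-1)^{l-1}e_{k-l}\sum_is_i^l ,
\]
and by induction they give $|e_k-\tilde e_k|\le k\nu$ for $k\le d$. Since $d\ge4e/\tau$, on the circle we have
\[
|\Phi-\widetilde\Phi|\le d^2\nu\Big(\frac2\tau\Big)^d+\sum_{k>d}\Big(\frac{2e}{\tau k}\Big)^k
\le2\cdot2^{-d}<(\eps/3)^{8/\tau}.
\]
By Rouch\'e's theorem, $\Phi$ and $\widetilde\Phi$ have the same number of zeros inside the circle. That is, $s$ and $s'$ have the same number of entries above $\theta$. But $s$ has at least $j$ such entries and $s'$ has at most $j-1$, a contradiction. \qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:largest}.}
If $\max(s_1,s_1')\ge\eps^{1/3}$, apply Lemma~\ref{lem:large} with $\tau=\eps^{1/3}$. By symmetry, it remains to rule out $s_1'+\eps\le s_1<\eps^{1/3}$.

Let $t=s_1-\eps/2$ and $f(x)=xT_n(x/t)^2$. All entries of $s'$ are at most $t$, so $\sum_if(s_i')\le1$. Since $f\ge0$ on $[0,\infty)$ and $\sqrt{\eps/t}\ge\eps^{1/3}$,
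\[
\sum_if(s_i)\ge f(s_1)\ge\frac\eps4(1+\eps^{1/3})^{2n}\ge2
\]
for a suitable $n=O(\eps^{-1/3}\log(1/\eps))$. As $t\ge\eps/2$, we have $\|f\|\le(6/\eps)^{2n}$. This contradicts \eqref{eq:test} when $d\ge2n+1$ and $\nu<(\eps/6)^{2n}$. Taking the larger $d$ and the smaller $\nu$ of the two cases proves the lemma. \qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:all}.}
By Lemma~\ref{lem:large} with $\tau=\sqrt\eps$, and by symmetry, it remains to rule out $s_j'+\eps\le s_j<\sqrt\eps$. Put $t=4\sqrt\eps\le1$ and $\theta=s_j-\eps/2$. We construct a polynomial that approximately counts the entries above $\theta$.

We first treat the entries in $[0,t]$. Let
\[
\varphi(x)=T_n\Big(1+\frac{\eps^2/4-(x-\theta)^2}{t^2}\Big)^2,\qquad
Z=\int_0^t\varphi,\qquad
u(x)=\frac1Z\int_0^x\varphi .
\]
On $[0,t]$, we have $\varphi\le1$ where $|x-\theta|\ge\eps/2$, and $\varphi\ge\frac14(1+\sqrt\eps/8)^{2n}$ where $|x-\theta|\le\eps/4$. So $Z\ge10/\eps$ for a suitable $n=O(\eps^{-1/2}\log(1/\eps))$. It follows that $0\le u\le1$ on $[0,t]$, that $u(x)\le x/10$ on $[0,s_j-\eps]$, and that $u\ge1-\eps/10$ on $[s_j,t]$.

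We next treat the entries above $t$. Let $W(x)=\prod_b(1-x/b)$, where $b$ ranges over all entries of $s$ and $s'$ that exceed $t$. There are $\ell\le2/t$ such entries. The Taylor series $1/W(x)=\sum_kv_kx^k$ has nonnegative coefficients, converges on $[0,t]$, and satisfies $\sum_kv_k(t/2)^k\le2^\ell$. Let $Y$ be its truncation at degree $L=\ell+\lceil\log_2(20/t)\rceil$. Then $0\le WY\le1$ on $[0,t]$. For $0\le x\le t/4$,
\[
1-W(x)Y(x)\le\sum_{k>L}v_kx^k\le2^\ell\Big(\frac{2x}t\Big)^{L+1}\le\frac x{10}.
\]

Now put $f=1-WY(1-u)$. Then $f(0)=0$, and $f=1$ at every entry above $t$. On $[0,t]$ we have $u\le f\le1$, and on $[0,s_j-\eps]$ we have $f(x)\le x/5$. Since $j\eps\le js_j\le1$,
\[
\sum_if(s_i)\ge j\Big(1-\frac\eps{10}\Big)\ge j-\frac1{10},
\qquad
\sum_if(s_i')\le j-1+\frac15 .
\]
These sums differ by at least $7/10$. The degree of $f$ is at most $\ell+L+4n+1=O(\eps^{-1/2}\log(1/\eps))$. Moreover,
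\[
\|W\|\le(2/t)^\ell,\qquad\|Y\|\le2^\ell(2/t)^L,\qquad\|u\|\le(18/t^2)^{2n}.
\]
This contradicts \eqref{eq:test} for suitable $d$ and $\nu$ of the stated sizes. \qed

\section{Regular Reward Functions}\label{app:regular}

For a probe with $a>0$, a first-order profile has $P(H)>0$, since otherwise every $q_i$ would be zero and $P(H)$ would equal $a$. So the equilibrium $q^*$ of Proposition~\ref{prop:probe} is the only first-order profile, and the probe is regular.

Now consider \happy, which includes the static reward as the case $\delta=0$. The elasticity $\beta(H)=-HP'(H)/P(H)$ equals $1$ below $Q$ and $1+\delta$ above $Q$. Let the pair $(H,\beta)$ move along this graph, passing through all $\beta\in[1,1+\delta]$ at $H=Q$. The ratio $S(P(H),\beta P(H)/H)/H$ varies continuously along this path. It tends to $m\ge2$ as $H\to0$, because costs are finite, and it is $0$ once $P(H)\le c$. So it equals $1$ somewhere, which gives a first-order profile.

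In any first-order profile, $q_i<P(H)/\lambda\le H$, so the other miners have total hashrate $H_{-i}>0$. The marginal revenue of miner $i$ at hashrate $x$ is
\[
P(x+H_{-i})\Big(1-\beta(x+H_{-i})\,\frac x{x+H_{-i}}\Big).
\]
Both factors are nonincreasing in $x$, and the first is positive. So marginal revenue is nonincreasing while it is positive, and it stays nonpositive afterwards. Marginal cost is positive and nondecreasing.

The number $P(H)-\lambda q_i$ lies between the one-sided marginal revenues at $q_i$, and it is a subgradient of $C_i$ there. Hence utility is nondecreasing for $x<q_i$ and nonincreasing for $x>q_i$, and the profile is an equilibrium.

\begin{thebibliography}{99}

\bibitem{AB} Andersson, J., Boman, J.: Stability estimates for the local Radon transform. Inverse Problems 34 (2018)

\bibitem{AW} Arnosti, N., Weinberg, S.M.: Bitcoin: A natural oligopoly. In: ITCS (2019). arXiv:1811.08572

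\bibitem{Aronoff} Aronoff, D.: Targeted Nakamoto: A Bitcoin protocol to balance network security and energy consumption. arXiv:2405.15089 (2024)

\bibitem{Bresnahan} Bresnahan, T.F.: The oligopoly solution concept is identified. Economics Letters 10, 87--92 (1982)

\bibitem{CDFQ} Carvajal, A., Deb, R., Fenske, J., Quah, J.K.-H.: Revealed preference tests of the Cournot model. Econometrica 81 (2013)

\bibitem{CPR} Chen, X., Papadimitriou, C., Roughgarden, T.: An axiomatic approach to block rewards. In: AFT (2019). arXiv:1909.10645

\bibitem{CDD} Cherchye, L., Demuynck, T., De Rock, B.: The empirical content of Cournot competition. KU Leuven Discussion Paper 11.11 (2011)

\bibitem{Douceur} Douceur, J.R.: The Sybil attack. In: IPTPS (2002)

\bibitem{EMN} Even-Dar, E., Mansour, Y., Nadav, U.: On the convergence of regret minimization dynamics in concave games. In: STOC (2009)

\bibitem{Gencer} Gencer, A.E., Basu, S., Eyal, I., van Renesse, R., Sirer, E.G.: Decentralization in Bitcoin and Ethereum networks. In: Financial Cryptography (2018)

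\bibitem{Metrics} How informative are distribution-based decentralization metrics? Certificates under capping and attribution uncertainty. arXiv:2612.30286 (2026)

\bibitem{KR} Kiffer, L., Rajaraman, R.: HaPPY-Mine: Designing a mining reward function. In: Financial Cryptography (2021). arXiv:2103.12229

\bibitem{KV} Kong, W., Valiant, G.: Spectrum estimation from samples. Annals of Statistics 45 (2017)

\bibitem{Kwon} Kwon, Y., Liu, J., Kim, M., Song, D., Kim, Y.: Impossibility of full decentralization in permissionless blockchains. In: AFT (2019). arXiv:1905.05158

\bibitem{Lau} Lau, L.J.: On identifying the degree of competitiveness from industry price and output data. Economics Letters 10 (1982)

\bibitem{LS} Leshno, J.D., Strack, P.: Bitcoin: An axiomatic approach and an impossibility theorem. American Economic Review: Insights 2 (2020)

\bibitem{Natterer} Natterer, F.: The Mathematics of Computerized Tomography. Wiley (1986)

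\bibitem{Ransford} Ransford, T.: Potential Theory in the Complex Plane. Cambridge University Press (1995)

\bibitem{Strichartz} Strichartz, R.S.: Radon inversion---variations on a theme. American Mathematical Monthly 89 (1982)

\bibitem{WY} Wu, Y., Yang, P.: Polynomial methods in statistical inference: Theory and practice. Foundations and Trends in Communications and Information Theory 17 (2020)

\bibitem{ZV} Zhang, Y., Venkatakrishnan, S.B.: Rethinking collaborative trust for verifiably decentralized blockchain systems. arXiv:2606.29826 (2026)

\end{thebibliography}

\end{document}
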